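# Three-Strategy Gliders and Two-Strategy Mixing in Cellular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *simple cellular game*, each cell of the integer lattice survives a generation with a probability, strictly between 0 and 1, that depends on the strategies near it. A cell that dies copies its nearest survivor on a random side. Levine's Double Glider Theorem states that, in a left/right symmetric game with two strategies, a finite population cannot travel off in one direction only.

It is shown here that this theorem fails for three strategies. In a Scissors, Paper, Stone game whose three penalties increase around the cycle, a suitable finite population glides away at linear speed with positive probability. The penalties may be arbitrarily small and arbitrarily close together. The same construction refutes the four-strategy analogue of Levine's conjecture on interfaces.

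Levine also asked whether mixing and clumping processes exist. Both are found among her join/mix games, in which a cell lives with probability $p_1$ if it matches both neighbors, and $p_2$ otherwise. If $p_2/p_1$ exceeds an absolute constant, the game is mixing, and its zone of uncertainty grows at a speed of order $(1-p_2)/p_1$. If $p_2\le p_1$, every finite population dies out. If $p_2=p_1$, the game is clumping.

# Chapter 1. Introduction

A cellular game is a model of evolution on a line: each cell is scored against its neighbors, and cells that do badly tend to be overwritten. This paper deals with the zero-depth games of Levine [6], which are specified as follows.

**Definition 1.1.** A **simple game** with $k$ strategies and radius $r$ has these parts:

1. One cell for each integer. A **configuration** $\eta$ gives each cell one of $k$ strategies.
2. A **table** $G$, with all entries strictly between 0 and 1. In each generation, cell $x$ lives with probability $G(\eta(x-r),\dots,\eta(x+r))$, independently of the other cells.
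3. A replacement rule. Living cells are unchanged. Each dead cell tosses its own fair coin to choose left or right, and copies the nearest living cell on that side.

The game is **left/right symmetric** if reversing a word does not change its table entry. When $k=2$, the strategies are called black and white, and the game is **black/white symmetric** if exchanging them does not change the table.

**Definition 1.2.** There is a **wall** at $x$ if $\eta(x)\ne\eta(x+1)$. In generation $t$, let $N_t$ be the number of walls, and let $L_t$ and $R_t$ be the leftmost and rightmost ones. The **zone of uncertainty** is $(L_t,R_t]$. It **glides** if walls never disappear, and either $L_t\to+\infty$ or $R_t\to-\infty$.

Two kinds of initial conditions are considered. In a **finite** configuration, all but finitely many cells use one background strategy. In an **interface**, all cells far to the left are black and all cells far to the right are white. Interfaces are the standard restricted initial conditions of [6]. An interface with one wall is **sharp**.

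The main result of [6] is the Double Glider Theorem. For a left/right symmetric simple game with two strategies, started from a finite configuration, it gives probability 0 to the zone extending arbitrarily far on just one side. Levine conjectured the same for interfaces, when the game is also black/white symmetric.

Chapter 2 shows that the theorem cannot be extended beyond two strategies. In the example, a cell lives with probability $p$, less a penalty for each neighbor that beats it at Scissors, Paper, Stone. Gliders exist whenever the three penalties increase around the cycle (Theorem 2.8). Thus there are counterexamples arbitrarily close to every constant table. With four strategies, a symmetric interface between two interchangeable strategies can pick a direction at random and keep it forever (Corollary 2.9).

Cyclic competition on a line is studied in [3], and with unequal rates in [11]. If a cell can only be invaded by an adjacent predator, walls move independently until they meet, and a train of walls with increasing speeds is immediate. In a simple game, however, walls move both ways, jump arbitrarily far and split. Most of the work is to show that the front between two strategies still holds together, and that its speed is strictly increasing in the penalty. The first property, known as interface tightness, was proved for voter models in [4] and [8], and for biased voter models in [10]. Those theorems concern continuous-time systems and do not cover cellular games. We borrow the inversion count from [4], and the plan of bounding the average number of walls from [8].

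Chapter 3 returns to two strategies, and asks when the zone does expand. Following [6], a game is a **clumping process** if, from an interface, the zone is almost surely empty infinitely often. It is a **mixing process** if this almost surely happens only finitely often. Levine asked whether either kind exists, and simulated the following family.

**Definition 1.3.** In the **join/mix game** with parameters $p_1,p_2\in(0,1)$, a cell lives with probability $p_1$ if both adjacent cells share its color, and with probability $p_2$ otherwise.

We prove the following, with absolute constants $C,c>0$:

- If $p_2\ge Cp_1$, the game is mixing. Each end of the zone moves outward at a speed between $c(1-p_2)/p_1$ and $(1-p_2)/p_1$, and finite populations can survive (Theorem 3.10).
- If $p_2\le p_1$, every finite population dies out. This holds for a general class of coordination games, of any radius (Theorem 3.3).
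- If $p_2=p_1$, the game is clumping (Lemma 2.4).

Levine's interface conjecture is proved in all of these cases. The ratios $1<p_2/p_1<C$ are not settled, and neither are her two conjectures about specific parameter values; see Section 3.3.

The lower bound on growth uses a block comparison with oriented percolation, a method going back to [2]. Coexistence caused by an advantage to rare types is proved for other particle systems in [7] and [9]. Linear spreading speeds are obtained in [1] for a class of finite-range systems that admit such a comparison. Here the range is unbounded, and the comparison has to be built with constants that are uniform as $p_2$ tends to 0 or to 1.

# Chapter 2. More Than Two Strategies

## 2.1 Introduction and Definitions

All games are run from one set of independent random variables. For each generation $t\ge0$ and cell $x$, let $U_t(x)$ be uniform on $(0,1)$, and let $D_t(x)$ be a fair choice of direction. Cell $x$ lives if $U_t(x)$ is less than its table entry. Its next strategy is that of the first living cell met on starting at $x$ and walking in direction $D_t(x)$. Let $\mathcal F_t$ be generated by the variables of generations before $t$, so that $\eta_t$ is $\mathcal F_t$-measurable.

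Choose $\kappa>0$ so that all table entries lie in $[\kappa,1-\kappa]$. A cell with $U_t(x)<\kappa$ is an **anchor**; it lives in every configuration. Three observations are used repeatedly.

- **(F1)** If cells $y<z$ live, the new strategies in $[y,z]$ depend only on the old strategies, lives and directions in $[y,z]$.
- **(F2)** Any prescribed lives and directions for $n$ cells have conditional probability at least $(\kappa/2)^n$. In particular, the space between two cells can be filled, in one generation, with any word in their strategies.
- **(F3)** $R_{t+1}-R_t$ is at most the length of the run of dead cells going right from $R_t+1$. Similarly, $L_t-L_{t+1}$ is at most the length of the run going left from $L_t$. These runs contain no anchor, so they have geometric tails and conditional mean at most $1/\kappa$.

With two strategies, write 1 for black and 0 for white, and order words cell by cell.

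**Lemma 2.1.** *Let $G$ and $G'$ be two-strategy tables. Suppose that, for words $w\le w'$ with the same center, $G(w)\le G'(w')$ if the center is black, and $G(w)\ge G'(w')$ if it is white. Run $\eta$ under $G$ and $\eta'$ under $G'$, with the same variables. If $\eta_t\le\eta'_t$, then $\eta_{t+1}\le\eta'_{t+1}$.*

*Proof.* Give a cell status $+1$ if it is black and lives, $0$ if it dies, and $-1$ if it is white and lives. Each cell's status under $\eta'$ is at least its status under $\eta$. A cell becomes black exactly when the first nonzero status on its walk is $+1$. Raising statuses preserves this property. ∎

The **shape** of an interface is its translate with rightmost wall at 0. Shapes form a countable set $\mathcal S$, on which the game induces a Markov chain. By (F2), this chain is irreducible. The next lemma is a counterpart of Proposition 4 of [8].

**Lemma 2.2.** *Start a two-strategy simple game from a sharp interface. If*

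$$\sup_{T\ge1}\frac1T\sum_{t<T}E N_t<\infty,$$

*then the chain of shapes is positive recurrent. In particular, the game is clumping.*

*Proof.* Let the initial wall be at 0. Let $X$ be the compact space of configurations that are black at 0 and white at all positive cells. Let $\mu_T$ be the average of the laws of the first $T$ shapes, and let $\mu$ be a subsequential weak limit on $X$. The number of walls is lower semicontinuous, so it has finite mean under $\mu$. Hence $\mu$ is carried by $\mathcal S\cup\mathcal S'$, where $\mathcal S'$ is the countable set of configurations in $X$ with finitely many black cells.

We first show that $\mu(\mathcal S')=0$. By (F3), and since $R_T\ge L_T$,

$$E\sum_{t<T}(R_t-R_{t+1})^+=E\sum_{t<T}(R_{t+1}-R_t)^+-ER_T\le \frac{2T}{\kappa}. \tag{2.1}$$

Let $s\in\mathcal S'$ have $d$ black cells, all to the right of $-n$. Suppose the current shape agrees with $s$ on $[-n,0]$. With probability at least $\kappa^{d+1}$, these $d$ cells die and the white cell at relative position $-n$ lives. Then $R$ falls by more than $n$. By (2.1), the set of configurations agreeing with $s$ on $[-n,0]$ has $\mu_T$-measure at most $2/(n\kappa^{d+2})$. This set is open and closed, so the same bound holds for $\mu$. Letting $n\to\infty$ gives $\mu(\{s\})=0$.

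Let $\Pi$ be the kernel on $X$ that runs one generation and recenters; if no black cell remains, let it return the sharp shape. This kernel is weakly continuous at each $s\in\mathcal S$. To see this, let $\zeta$ agree with $s$ on $[-n,\infty)$, and update both with the same variables. With probability tending to 1 as $n\to\infty$, there is a black anchor in $[-n+r,-n/2]$. From that anchor rightward, the two new configurations agree. They therefore have the same rightmost black cell, whose position does not depend on $n$. This proves the continuity.

Since $\mu(\mathcal S)=1$, it follows that $\mu_T(\Pi f)\to\mu(\Pi f)$ along the subsequence, for every continuous $f$. Also $|\mu_T(\Pi f)-\mu_T(f)|\le2\|f\|_\infty/T$. So $\mu$ is a stationary probability distribution for an irreducible countable chain. ∎

## 2.2 Chase Games

**Definition 2.3.** Let $0<p<1$ and $0\le\epsilon<p/2$. In the **chase game** with penalty $\epsilon$, a black cell lives with probability $p$. A white cell with $j$ adjacent black cells lives with probability $p-j\epsilon$.

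We keep $p$ fixed for the rest of the chapter. Lemma 2.1 applies to any two chase games with penalties $\epsilon\le\epsilon'$.

**Lemma 2.4.** *For every chase game, the chain of shapes is positive recurrent. In particular, the join/mix games with $p_1=p_2$ are clumping.*

*Proof.* Start from the sharp interface $H$ with its wall at 0. For an interface $\eta$, put

$$M(\eta)=\sum_x(\eta(x)-H(x)),\qquad Q(\eta)=\sum_x x\,(\eta(x)-H(x)).$$

Write $M_t$ and $Q_t$ for their values at $\eta_t$. We have $L_t\le M_t\le R_t$, and all moments below are finite by (F3).

The number $Q-M(M+1)/2$ is zero for every sharp interface. It increases by 1 when an adjacent pair black, white is changed to white, black. So it counts the inversions, that is, the pairs $x<y$ with $x$ white and $y$ black. In particular, it is nonnegative and invariant under translation.

*Case I: $\epsilon=0$.* The displacement from a cell to the cell it copies has a symmetric law, independent of the configuration, with finite variance $\sigma^2$. Thus the conditional mean of $\eta_{t+1}$ is an average of translates of $\eta_t$. Translation by $y$ adds $y$ to $M$, and adds $y(2M+1)/2+y^2/2$ to $Q$. Hence $M_t$ is a martingale of mean zero, and $EQ_T=\sigma^2T/2$. It follows that

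$$EM_T^2=E[M_T(M_T+1)]\le 2EQ_T=\sigma^2T. \tag{2.2}$$

Call a dead cell undecided if its nearest living cells on the two sides differ in color. Given all lives, undecided cells receive independent fair colors, and all other colors are determined.

For a wall at $x$, one of $x$, $x+1$ is undecided with probability at least $p^2(1-p)^2$. Indeed, if $\eta_t(x+2)=\eta_t(x+1)$, let $x+1$ die and its two neighbors live. If $\eta_t(x-1)=\eta_t(x)$, do the same with $x$. Otherwise $x-1$ and $x+2$ differ in color; let them live, and let $x$ and $x+1$ die.

Each cell belongs to at most two walls, so

$$\operatorname{Var}(M_{t+1}\mid\mathcal F_t)\ge p^2(1-p)^2N_t/8.$$

Summing over $t$ and using (2.2) gives the hypothesis of Lemma 2.2.

*Case II: $\epsilon>0$.* Update $\eta_t$ twice with the same variables, once with penalty $\epsilon$ and once with penalty 0. By Lemma 2.1, the first result dominates the second.

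At least $N_t/2$ white cells $x$ have a black neighbor $y$. For each, with probability $\epsilon p/2$, we have $p-\epsilon\le U_t(x)<p$, cell $x$ points toward $y$, and $y$ lives. Then $x$ is black in the first result and white in the second. The second update preserves the mean of $M$, so

$$E(M_{t+1}-M_t\mid\mathcal F_t)\ge\epsilon pN_t/4.$$

Since $EM_T\le ER_T\le T/\kappa$, Lemma 2.2 applies again. ∎

**Theorem 2.5.** *Start the chase game from a sharp interface. Then $L_t/t$ and $R_t/t$ converge almost surely to the same constant $v(\epsilon)$. The function $v$ is strictly increasing, and $v(0)=0$.*

*Proof.* Let the initial wall be at 0, and let $\tau$ be the first positive time at which the interface is sharp. By Lemma 2.4, $E\tau<\infty$. Put

$$V=\sum_{t<\tau}\big[(R_{t+1}-R_t)^++(L_t-L_{t+1})^+\big].$$

By (F3), $EV\le2E\tau/\kappa$. Also $-V\le L_t\le R_t\le V$ for $t\le\tau$. Up to translation, the excursions between sharp times are independent and identically distributed. The strong law of large numbers gives both limits, with $v(\epsilon)=ER_\tau/E\tau$. By symmetry, $v(0)=0$.

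Now let $\epsilon<\epsilon'$, and start the corresponding games $\xi$ and $\xi'$ from the same sharp interface. We couple them, together with an adapted integer $g_t$ starting at 0, so that

$$\xi'_t(x+g_t)\ge\xi_t(x)\quad\text{for all }x. \tag{2.3}$$

In generation $t$, cell $x+g_t$ of $\xi'$ uses the variables of cell $x$ of $\xi$. Since $g_t$ is determined by the past, $\xi'$ has the correct law. If $g$ is left unchanged, Lemma 2.1 preserves (2.3).

Suppose $\xi_t$ is sharp, with its wall at $z$. Say that a gain occurs if

$$U_t(z)<p,\qquad p-\epsilon'\le U_t(z+1)<p-\epsilon,\qquad D_t(z+1)=\text{left}.$$

Then both cells of the wall live in $\xi$, so $\xi_{t+1}=\xi_t$. In $\xi'$, all cells up to $z+g_t$ are black and the last of them lives, so they remain black. If the next cell is black, it lives. If it is white, it dies and copies its black neighbor. Thus (2.3) holds in generation $t+1$ with $g_{t+1}=g_t+1$.

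Let $g$ increase at gains, and at no other times. Each sharp time gives a gain with conditional probability $p(\epsilon'-\epsilon)/2$. Therefore

$$v(\epsilon')\ge v(\epsilon)+\lim_{t\to\infty}\frac{g_t}{t}=v(\epsilon)+\frac{p(\epsilon'-\epsilon)}{2E\tau},$$

where $\tau$ is the return time for $\xi$. ∎

## 2.3 The Single Glider Theorem

**Definition 2.6.** Let $k\ge3$, and let $\epsilon_1,\dots,\epsilon_k\in(0,p/2)$. The **cyclic game** has the integers mod $k$ as its strategies, with $\epsilon_0=\epsilon_k$. A cell using strategy $i$ lives with probability $p-j\epsilon_i$, where $j$ is the number of adjacent cells using strategy $i-1$.

This is a left/right symmetric simple game of radius 1. For $k=3$ it is Scissors, Paper, Stone. When only strategies $i-1$ and $i$ are present, it is the chase game with penalty $\epsilon_i$, with $i-1$ playing black. We now line up several such fronts, with the faster ones ahead.

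**Lemma 2.7.** *Suppose $\epsilon_1<\dots<\epsilon_j$, where $2\le j\le k$. Start the cyclic game with strategy 0 on $(-\infty,0]$, strategy $i$ on $((i-1)n,in]$ for $1\le i<j$, and strategy $j$ on the remaining cells. With probability tending to 1 as $n\to\infty$, walls never disappear, and*

$$L_t/t\to v(\epsilon_1),\qquad R_t/t\to v(\epsilon_j).$$

*Proof.* For $1\le i\le j$, let $\xi^i$ start with strategy $i-1$ on $(-\infty,(i-1)n]$ and strategy $i$ elsewhere. Run these processes and $\eta$ with the same variables. Write $L^i_t$ and $R^i_t$ for the extreme walls of $\xi^i$.

By Theorem 2.5, for $i<j$ we can choose $v(\epsilon_i)<u_i<u'_i<v(\epsilon_{i+1})$. Consider the windows

$$W^i_t=\big[(i-\tfrac23)n+u_it,\ (i-\tfrac13)n+u'_it\big].$$

The probability that $W^i_t$ contains no anchor in generation $t$ is at most $(1-\kappa)^{n/3+(u'_i-u_i)t-1}$. The sum of these bounds over $i$ and $t$ tends to 0. Also, the variables

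$$\sup_t\,(R^i_t-R^i_0-u_it),\qquad \sup_t\,(L^{i+1}_0+u'_it-L^{i+1}_t)$$

are almost surely finite, with laws not depending on $n$. So, with probability tending to 1, for every $t$ and every $i<j$ there is an anchor $z^i_t$ with

$$R^i_t+2\le z^i_t\le L^{i+1}_t-1. \tag{2.4}$$

Assume this event. Set $R^0_t=z^0_t=-\infty$ and $L^{j+1}_t=z^j_t=+\infty$. We claim that

$$\eta_t=\xi^i_t\quad\text{on }(R^{i-1}_t,L^{i+1}_t],\qquad 1\le i\le j. \tag{2.5}$$

This holds at $t=0$. Suppose it holds at $t$. By (2.4), $\eta_t$ and $\xi^i_t$ agree on $[z^{i-1}_t-1,z^i_t+1]$. By (F1), $\eta_{t+1}$ and $\xi^i_{t+1}$ agree on $[z^{i-1}_t,z^i_t]$.

Since the anchors live, $R^i_{t+1}<z^i_t\le L^{i+1}_{t+1}$ for $i<j$. The interval $(R^i_{t+1},L^{i+1}_{t+1}]$ therefore lies between $z^{i-1}_t$ and $z^{i+1}_t$. On it, both $\xi^i_{t+1}$ and $\xi^{i+1}_{t+1}$ equal $i$, and hence so does $\eta_{t+1}$. This proves (2.5) at $t+1$.

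Thus $L_t=L^1_t$ and $R_t=R^j_t$ for all $t$, and Theorem 2.5 gives the limits. ∎

We can now construct the glider.

**Theorem 2.8 (The Single Glider Theorem).** *Let $0<p<1$ and $0<\epsilon_1<\epsilon_2<\epsilon_3<p/2$. Start the three-strategy cyclic game from any finite configuration, with background 0, in which strategies 1 and 2 both occur. With positive probability, walls never disappear, and*

$$L_t/t\to v(\epsilon_1)>0,\qquad R_t/t\to v(\epsilon_3).$$

*The mirror image of this event also has positive probability. For suitable finite configurations, the probability of gliding is arbitrarily close to 1.*

*Proof.* The last statement is Lemma 2.7 with $j=k=3$, for the configuration $\cdots0\,1^n2^n\,0\cdots$. Speeds are positive by Theorem 2.5. It remains to reach a translate of this configuration, with $n$ large.

Suppose some cell $x$ using 1 lies to the left of some cell $y$ using 2. Take $n\ge y-x$. Let $x$, $y$ and one distant background cell on each side live, and let all other cells between the outer two die. By (F2), with positive probability the result is 1 on $(x-n,x]$, 2 on $(x,x+n]$, and 0 elsewhere.

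Otherwise, the reflected construction reaches $\cdots0\,2^n1^n\,0\cdots$ with $n\ge2$. By (F2), the central word $2211$ can then become $2121$, and the first case applies. The mirror statement follows from the symmetry of the table. ∎

Adding unused strategies gives a counterexample for every $k\ge3$.

Levine's argument has a glider throw off a reflected copy of itself from its tail. With two strategies, everything needed for that copy is present at every wall. Here the copy needs strategy 2. By (2.5), the distance from the tail to the nearest cell using 2 grows like $(v(\epsilon_2)-v(\epsilon_1))t$.

**Corollary 2.9.** *Take the four-strategy cyclic game with $\epsilon_1=\epsilon_3<\epsilon_2=\epsilon_4$, and call strategy 0 black and strategy 2 white. The table is invariant under reflection, and under the relabeling $i\mapsto i+2$, which exchanges black and white. From the interface $\cdots000\,1\,3\,222\cdots$, the zone glides right with positive probability, and glides left with the same probability.*

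*Proof.* Let the cell using 1 and one distant cell on each side live, and let all other cells between the outer two die. By (F2), the game can reach $\cdots0\,1^n\,2\cdots$ for any $n$. Now apply Lemma 2.7 with $j=2$. Reflection followed by the relabeling fixes both the table and the initial interface, so the two directions are equally likely. ∎

# Chapter 3. Growth and Extinction with Two Strategies

## 3.1 Coordination Games

The Double Glider Theorem leaves a finite population two possibilities: extinction, or expansion on both sides. This section gives a class of games in which only the first occurs.

**Definition 3.1.** A **coordination game** is a black/white symmetric simple game in which a cell's life probability never falls when another cell changes to its color.

A join/mix game is a coordination game exactly when $p_2\le p_1$.

**Lemma 3.2.** *In any two-strategy simple game, almost surely, if some cell is black infinitely often, then every cell is. The same holds for white.*

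*Proof.* Whenever a cell is black, a given neighbor is black in the next generation with conditional probability at least $\kappa^2/2$. Apply the conditional Borel–Cantelli lemma, and use induction on distance. ∎

**Theorem 3.3.** *Consider a coordination game of any radius.*

1. *If the initial black cells lie in an interval of $n$ cells, the expected number of black cells never exceeds $n$, and black almost surely dies out.*
2. *If the game is left/right symmetric and starts from an interface, then almost surely every cell changes color infinitely often. In particular, the zone extends arbitrarily far in both directions.*

*Proof.* Let $F_t(A)$ be the set of black cells in generation $t$ when the initial black set is $A$. Use the same variables for all $A$. By Lemma 2.1, $F_t$ preserves inclusion. By black/white symmetry, it commutes with taking complements. Hence it sends disjoint sets to disjoint sets.

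Let $I$ be an interval of $n$ cells. Its translates $I+jn$ are disjoint, so by translation invariance,

$$E|F_t(I)|=\sum_{x=1}^n\sum_{j\in\mathbb Z}P\big(x\in F_t(I+jn)\big)\le n.$$

The same bound holds for $A\subset I$. By Fatou's lemma, $\liminf_t|F_t(A)|$ is almost surely finite. Whenever there are at most $d$ black cells, they all die with conditional probability at least $\kappa^d$. Extinction follows from the conditional Borel–Cantelli lemma.

For the second part, let $E_z$ be the event that every cell is eventually white, when the game starts from the sharp interface with its wall at $z$. Then $E_{z+1}\subset E_z$. These events are translates of each other, so they differ by a null set. The columns of variables are independent and identically distributed in $x$, so ergodicity gives $P(E_0)\in\{0,1\}$.

By the two symmetries, the event that every cell is eventually black has the same probability as $E_0$. The two events are disjoint, so both have probability 0. Every interface lies between two sharp ones. Hence, from any interface, almost surely some cell is black infinitely often and some cell is white infinitely often. Lemma 3.2 completes the proof. ∎

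The bound $n$ is attained by a black interval under a constant table, since the expected number of black cells is then conserved.

## 3.2 The Linear Growth Theorem

We now consider join/mix games with $p_2/p_1$ large. Lemma 2.1 does not apply to them, so we follow walls directly.

The idea is as follows. A region with few walls contains a long stretch that can die all at once. If the survivors at its ends differ, it is refilled with independent colors, and many walls appear. The chance of this does not depend on how many walls are demanded, provided $p_2/p_1$ is large enough. On the other hand, a large stock of walls takes a long time to run down. So the stock is almost always renewed before it is exhausted.

Throughout this section, $p_2\ge2p_1$, and

$$q=1-p_2,\qquad m=\lfloor 1/p_2\rfloor,\qquad \ell=\lceil1/p_1\rceil.$$

Then

$$\frac{\ell}{m}\ge \frac{p_2}{p_1},\qquad mp_2\ge\frac12,\qquad q^{m-1}\ge\frac1e,\qquad \frac18\le(1-p_1)^\ell\le\frac1e. \tag{3.1}$$

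The third inequality uses $p_2\le1/m$. The last uses $1-u\ge4^{-u}$ for $0\le u\le\frac12$. The constants $c_1,c_2,c_3$ below are positive and absolute.

A **border cell** is one with an adjacent cell of the other color; these are the cells that live with probability $p_2$. An interval contains a wall if it contains both cells of that wall. A **block** is an interval of $\ell$ cells. A **brick** is a row of four adjacent blocks, two end blocks and two middle blocks.

Long dead runs make distant regions dependent. The following notion deals with this.

**Definition 3.4.** An event or random variable is **local** to a set of cells $V$ in generation $t$ if it is determined by $\mathcal F_t$ and the variables $U_t(x),D_t(x)$ with $x\in V$. An event is **$\delta$-rare** in the box $V\times[s,s+T)$ if there is a nonnegative supermartingale $(Y_t)_{s\le t\le s+T}$ such that:

1. $Y_s=\delta$, and $Y_{s+T}\ge1$ on the event.
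2. Each $Y_{t+1}$ is local to $V$ in generation $t$.

**Lemma 3.5.** *The union of $j$ events that are $\delta$-rare in one box is $j\delta$-rare in that box. If $j$ events are $\delta$-rare in pairwise disjoint boxes, the probability that all occur is at most $\delta^j$.*

*Proof.* For the first statement, add the supermartingales. For the second, extend each to be constant before and after its time interval, and multiply them. In any generation, the factors that can change use disjoint sets of new variables. They are therefore conditionally independent, and the product is a supermartingale. ∎

**Lemma 3.6.** *Let $J$ be an interval of at most $4\ell$ cells, with exactly $m+1$ border cells. If $m=1$, assume these two cells differ in color. Then, for either color, the probability that exactly one cell of $J$ lives, and has that color, is at least $c_1q$.*

*Proof.* Any three successive border cells include both colors, since the middle one is adjacent to a border cell of the other color. So each color occurs among the border cells of $J$ at least $\max(1,\lfloor(m+1)/3\rfloor)\ge m/4$ times. By (3.1), the probability is at least

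$$\frac m4\,p_2\,q^m(1-p_1)^{4\ell}\ge\frac{q}{8^5e}.$$

∎

The next lemma creates walls. The important point is that $c_2$ does not depend on $A$.

**Lemma 3.7.** *Let $A$ be a positive integer with $\ell/m\ge(2A+2)^2$. Suppose that, in generation $t$, an end block of a brick contains at least $m$ walls, and a middle block $I$ contains fewer than $Am$. Then there is an event, local to the brick and of conditional probability at least $c_2q$, on which $I$ contains at least $Am$ walls in generation $t+1$.*

*Proof.* By symmetry, let the end block be the left one. The block $I$ has at most $2Am$ border cells. Delete every $m$th one. This removes at most $2A$ cells, and leaves at most $2A+1$ intervals, each with at most $m-1$ border cells. The longest of these, $S$, satisfies

$$|S|\ge\frac{\ell-2A}{2A+1}\ge2Am+1.$$

Let $J$ be the shortest interval that ends just before $S$ and has $m+1$ border cells. It lies in the brick, because the left end block has at least that many.

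Lemma 3.6 applies to $J$. For if $m=1$, then $S$ has no border cells. The first border cell to the left of $S$ then agrees with its right neighbor, and so differs from its left neighbor, which is the other border cell of $J$.

Let $J'$ be the $\ell$ cells just after $S$. These also lie in the brick. Require the following:

1. All cells of $S$ die. This has probability at least $q^{m-1}(1-p_1)^\ell\ge1/(8e)$.
2. Some cell of $J'$ lives. This has probability at least $1-1/e>1/2$.
3. Exactly one cell of $J$ lives, and its color is opposite to that of the leftmost living cell of $J'$. Given the lives in $S$ and $J'$, this has probability at least $c_1q$.

The cells of $S$ then receive independent fair colors. So their $|S|-1\ge2Am$ adjacent pairs are walls independently, each with probability $1/2$. With probability at least $1/2$, there are at least $Am$ walls. Take $c_2=c_1/(32e)$. ∎

We next show that walls are not lost quickly.

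**Lemma 3.8.** *Let $K$ and $A$ be positive integers, let $0<\delta<1$, and put $T=\lceil K/q\rceil$. There is an integer $A'\ge A$, depending only on $K$, $A$ and $\delta$, for which the following event is $\delta$-rare in $I\times[s,s+T)$, for every block $I$ and every $s$: the block contains at least $A'm$ walls at some time in $[s,s+T]$, and fewer than $Am$ at a later time in that interval.*

*Proof.* Let $\theta$ be the first time in $[s,s+T]$ at which $I$ contains at least $A'm$ walls, with $\theta=\infty$ if there is none.

*Case I: $p_2>1/2$.* Here $m=1$. At time $\theta$, choose by a fixed rule $\lceil A'/2\rceil$ walls in $I$, no two sharing a cell. Say that such a wall holds if $U_t<p_2$ at both of its cells for all $\theta\le t<s+T$. A wall that holds stays in place, since its cells remain border cells and keep living.

Given $\mathcal F_\theta$, the chosen walls hold independently, each with probability at least

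$$p_2^{2T}\ge4^{-2qT}\ge4^{-2(K+1)}.$$

Let $\Phi$ be the event that $\theta<\infty$ and fewer than $A$ of them hold. It contains the event in the lemma. For $A'$ large enough, $P(\Phi\mid\mathcal F_\theta)\le\delta$. Set $Y_t=\delta$ for $t\le\theta$, and

$$Y_t=\delta-P(\Phi\mid\mathcal F_\theta)+P(\Phi\mid\mathcal F_t)\qquad\text{for }t>\theta.$$

The last term depends only on $t$ and on which chosen walls have held so far. So $Y$ meets Definition 3.4.

*Case II: $p_2\le1/2$.* Here $m\ge2$, $q\ge1/2$ and $T\le2K$. Suppose $I$ contains at least $Bm$ walls, and hence at least $Bm$ border cells. Since $3(m+1)\le5m$, it contains $\lfloor B/5\rfloor$ disjoint intervals, each made of three adjacent intervals $J,S,J'$ with $m+1$ border cells apiece.

In each of them, consider this event: $J$ has exactly one living cell, which is black; $J'$ has exactly one, which is white; all of $S$ dies; and the new colors in $S$ form at least $m/2$ walls. Since $|S|\ge m+1$, Lemma 3.6 and (3.1) show that its probability is at least

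$$c_3=\Big(\frac{c_1}2\Big)^2\cdot\frac1{32e}\cdot\frac12.$$

These events are local to $I$ and conditionally independent.

Given a positive integer $B'$, choose $B=f(B')\ge B'$ so that a binomial variable with parameters $\lfloor B/5\rfloor$ and $c_3$ is less than $2B'$ with probability at most $\delta/(2K)$. We then have a local trial, failing with probability at most $\delta/(2K)$, whose success turns at least $f(B')m$ walls into at least $B'm$.

Let $A'$ be the result of applying $f$ to $A$ a total of $2K$ times. From time $\theta$, make one such trial in each generation, going down this sequence of thresholds, until a trial fails or time $s+T$ is reached. The event in the lemma requires a failure. Since $\delta/(2K)\le\delta/T$, the process

$$Y_t=\delta\Big(1-\frac{t-s}{T}\Big)+\#\{\text{failed trials in generations before }t\}$$

meets Definition 3.4. ∎

The last lemma is a form of the usual contour argument; compare Section 10 of [5]. A **site** is a pair of integers $(x,n)$ with $n\ge0$ and $x+n$ even. A **path** steps from $(x,n)$ to $(x\pm1,n+1)$.

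**Lemma 3.9.** *There is an absolute constant $\rho\in(0,1/3)$ with the following property. Let sites be randomly good or bad, so that any $j$ given sites are all bad with probability at most $\rho^j$. Then, with probability at least $5/6$, there is an infinite path of good sites $(x_n,n)$ with $x_0=0$ and $x_n\ge n/3$ for all $n$.*

*Proof.* For integers $i,j\ge0$, put $x=3i+j$ and $n=3i+3j$. Call the point $(i,j)$ open if $(x,n)$, $(x+1,n+1)$ and $(x+2,n+2)$ are good, and closed otherwise. Different points use different sites, so $h$ given points are all closed with probability at most $(3\rho)^h$. An infinite sequence of open points from $(0,0)$, with steps $(1,0)$ and $(0,1)$, gives the required path.

Suppose $(0,0)$ is open, but only finitely many points can be reached in this way. Center a unit square at each of them. The outer boundary of the union is a circuit around the origin, of some length $b\ge4$. There are at most $b3^b$ such circuits. Half of the edges of the circuit face up or right, and the point just outside each of these edges is closed. Each point serves at most two of them. The probability of failure is therefore at most

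$$3\rho+\sum_{b\ge4}b\,3^b(3\rho)^{b/4},$$

which is less than $1/6$ for small $\rho$. ∎

These lemmas combine to give the lower bound.

**Theorem 3.10 (The Linear Growth Theorem).** *There are absolute constants $C,c>0$ such that the following holds for every join/mix game with $p_2\ge Cp_1$. From any configuration with a finite, positive number of walls, there is positive probability that walls never disappear. Almost surely on that event, every cell changes color infinitely often, and*

$$c\,\frac{1-p_2}{p_1}\le\liminf_{t\to\infty}\frac{R_t}{t}\le\limsup_{t\to\infty}\frac{R_t}{t}\le\frac{1-p_2}{p_1}, \tag{3.2}$$

*with the same bounds for $-L_t$. From an interface, these conclusions hold almost surely, so the game is a mixing process.*

*Proof.* The dead run in (F3) begins with one border cell, and no later cell in it is a border cell. Its conditional law is thus the same in every generation, with mean $q/p_1$. The strong law gives the upper bounds.

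For the lower bounds, choose constants in this order:

1. Let $\delta=\rho/6$, and choose an integer $K$ with $\delta e^{c_2K}\ge1$.
2. Let $A_1$ be the number $A'$ of Lemma 3.8 for $A=1$.
3. Let $A_2$ be that number for $A=A_1$.
4. Let $C=(2A_2+2)^2$ and $c=2/(3(K+1))$.

None of these depends on $p_1$ or $p_2$. Put $T=\lceil K/q\rceil$. Call a block **rich** if it contains at least $A_1m$ walls.

Let $I_j=[j\ell,(j+1)\ell)$. To the site $(x,n)$ attach the brick $I_{2x}\cup\dots\cup I_{2x+3}$ and the generations $[s,s+T)$, where $s=nT$. These boxes are pairwise disjoint. One middle block of $(x,n)$ is an end block of $(x-1,n+1)$, and the other is an end block of $(x+1,n+1)$.

Call the site bad if one of its end blocks is rich at time $s$, and yet either its brick contains no wall at some time in $[s,s+T]$, or a middle block is not rich at time $s+T$. A bad site requires one of six events:

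- For one of the two end blocks, the number of walls falls from at least $A_1m$ to less than $m$ during $[s,s+T]$.
- For one of the two middle blocks, it falls from at least $A_2m$ to less than $A_1m$ during that time.
- For one of the two middle blocks, it stays below $A_2m$ throughout $[s,s+T]$, while an end block keeps at least $m$ walls.

The first four events are $\delta$-rare in the box of the site, by Lemma 3.8. So are the last two. To see this, start with $Y_s=\delta$. In each generation in which Lemma 3.7 applies to the given middle block with $A=A_2$, multiply $Y$ by 0 if the event of that lemma occurs, and by $(1-c_2q)^{-1}$ if it does not. In other generations, leave $Y$ unchanged. This is a supermartingale with local steps. On the event in question,

$$Y_{s+T}=\delta(1-c_2q)^{-T}\ge\delta e^{c_2K}\ge1.$$

By Lemma 3.5, any $j$ given sites are all bad with probability at most $\rho^j$.

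Fix $n\ge1$, and apply Lemma 3.9 three times: as stated, reflected left to right, and turned upside down with starting site $(0,2n)$. In the third application, count negative levels as good. With probability at least $1/2$, all three paths exist. The third lies between the first two at level $2n$, while those two coincide at level 0. By parity, it shares a site with one of them. Hence a good path joins $(0,0)$ to $(0,2n)$.

This holds for every $n$. So, with probability at least $1/2$, the two outward paths exist and $(0,2n)$ is reached for infinitely many $n$.

Suppose now that $I_0$ is rich at time 0. By induction, each site on a good path from $(0,0)$ begins with a rich end block. Its brick therefore contains a wall throughout its time interval. The outward paths give

$$\liminf_{t\to\infty}\frac{R_t}t\ge\frac{2\ell}{3T}\ge c\,\frac q{p_1},$$

and the same for $-L_t$. The returns to $(0,2n)$ show that some fixed position is a wall infinitely often.

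Let $\mathcal E$ be the event that both lower bounds hold and some position is a wall infinitely often. It is unchanged by shifts in space and time. We have shown that it has probability at least $1/2$ from any configuration with finitely many walls and a rich block.

Finally, take any configuration with a wall at $x$. One of the cells $x$, $x+1$ differs in color from cell $x+\ell+2$. By (F2), with probability at least $\gamma=(\kappa/2)^{\ell+3}$, the $\ell$ cells starting at $x+2$ alternate in color in the next generation. They then form a rich block, since $\ell-1\ge A_1m$. Therefore

$$P(\mathcal E\mid\mathcal F_t)\ge\gamma/2\qquad\text{whenever }\eta_t\text{ has a wall}.$$

At $t=0$, this gives survival with positive probability. By Lévy's zero-one law, the left side converges almost surely to the indicator of $\mathcal E$. So $\mathcal E$ occurs almost surely on the event that walls never disappear.

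On $\mathcal E$, some cell is black infinitely often and some cell is white infinitely often. By Lemma 3.2, every cell changes color infinitely often. An interface always has a wall, which gives the last statement. ∎

## 3.3 Examples

For a specific glider, take the three-strategy cyclic game with $p=0.5$ and penalties $0.10$, $0.11$ and $0.12$. It has radius 1 and is left/right symmetric, and all its life probabilities lie between $0.26$ and $0.5$. By Theorem 2.8, the two-cell population $\cdots00\,1\,2\,00\cdots$ has positive probability of surviving forever, while leaving every finite region for good.

Levine simulated the nine join/mix games with $p_1,p_2\in\{0.15,0.50,0.85\}$. The three with $p_1=p_2$ are clumping, by Lemma 2.4. The six with $p_2\le p_1$ are covered by Theorem 3.3. They include her Join or Die Process, $(p_1,p_2)=(0.85,0.15)$. In that process, then, every finite population dies out, and from an interface every cell changes color infinitely often.

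Three questions from [6] are not settled here:

- Whether the Join or Die Process is clumping. By Lemma 2.2, it would suffice to bound the time average of its expected number of walls.
- Whether her Mixing Process, $(p_1,p_2)=(0.15,0.85)$, is mixing. Its ratio is $17/3$, and the constant $C$ produced above is far larger.
- Whether the interface conjecture holds for every two-strategy simple game with both symmetries. It holds for such games when they are coordination games, or join/mix games with $p_2\ge Cp_1$. By Corollary 2.9, a general proof must use the restriction on the number of strategies.
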